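\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\grav}{\mathrm g}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\title{\bf A Quadrotor Carrying a Slung Payload Is Not Flat and Has Defect Exactly Two under Single-Rotor Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much of a slung payload system (SPS) can be linearized by feedback once its quadrotor has lost a rotor. We use the standard model, with diagonal inertia, linear rotational damping, and a taut cable attached at the center of mass. The healthy SPS is differentially flat. We prove that the faulty SPS is not flat, and that its defect is exactly two for all physical parameter values. Thus every smooth linearizing feedback that covers an open set of states and inputs leaves at least two internal states, whatever the output and whatever the order of the compensator. The quasi-static feedback of Al Lawati and Akhtar attains this minimum. The faulty quadrotor without payload is not flat either. Its defect is two unless its parameters satisfy one explicit equation, and an example shows that some exception is necessary. Finally, we show that the body rates and the torque are bounded whenever the second through sixth derivatives of the payload position are bounded and the thrust and cable tension stay away from zero.
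\end{abstract}

\section{Introduction}
Much of quadrotor planning and control rests on differential flatness~\cite{FLMR}. The healthy vehicle is flat~\cite{MK}, and so is the slung payload system (SPS) formed by hanging a mass from it~\cite{SLK}. Their motions can be written in terms of free functions without integrating a differential equation, and quasi-static feedback (QSF) linearizes them completely~\cite{DR,AL}. In this paper, we ask how much of this structure survives the loss of a rotor.

Flight after rotor failure is well studied. Feedback linearization was applied in~\cite{FLL,AWN}, relaxed hover solutions were developed in~\cite{MD}, and incremental dynamic inversion was used in~\cite{Sun}. The planner of~\cite{Zhou} keeps optimizing flat-output trajectories after a failure, with a reduced acceleration limit. Closest to our work are the QSF laws of Al Lawati and Akhtar. They linearize 10 of the 12 states of a three-rotor vehicle~\cite{AA1} and 14 of the 16 states of a three-rotor SPS~\cite{AA2}. Two internal states remain, and in~\cite{AA2} they are bounded under the hypothesis that the applied torque is bounded. These designs use position as the output. They leave open whether a different output, or a dynamic compensator, could remove one or both internal states.

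The least number of internal states is the \emph{defect}~\cite{FLMR}. For static feedback, the corresponding number is computed by Lie brackets~\cite{Marino}. For dynamic feedback, the difficulty is that the order of a candidate flat output is not known beforehand~\cite{AP}. Flatness is characterized for single-input systems~\cite{CLM} and for two-input driftless systems~\cite{MR}. The standard general obstruction is the ruled manifold criterion~\cite{Rouchon,Sluis}, which every control-affine model satisfies. Moreover, non-flatness only bounds the defect below by one.

Like Hilbert~\cite{Hilbert}, Rouchon~\cite{Rouchon}, and Avanessoff and Pomet~\cite{AP}, we examine the highest derivative in a hypothetical parametrization. Varying this derivative moves the vehicle along a kinematic motion in the sense of Bullo and Lynch~\cite{BL}. Our additional step is to integrate along that motion. The resulting identities mix periodic functions of an attitude angle with non-oscillating ones, and they cannot hold even with the help of one arbitrary internal state.

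For the model of~\cite{AA2}, our contributions are the following.
\begin{enumerate}
\item \textbf{Loss of flatness:} After the failure of one, two, or three rotors, neither the quadrotor nor the SPS is flat, or linearizable by dynamic feedback, on any open set of states and inputs (Theorem~\ref{thm:main}).
\item \textbf{Exact defect:} With one failed rotor, the SPS has defect two for all physical parameters. The same holds without payload under the explicit condition $\Delta\ne0$ of~\eqref{eq:const}, which covers every vehicle with $J_1=J_2\neq J_3$ (Theorem~\ref{thm:main}). In these cases the QSF laws of~\cite{AA1,AA2} have internal dynamics of the least possible dimension.
\item \textbf{Bounded internal dynamics:} Bounded payload derivatives, with thrust and tension bounded away from zero, imply bounded body rates and bounded torque (Theorem~\ref{thm:bound}).
\end{enumerate}
We know of no earlier proof that rotor failure destroys flatness.

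Section~\ref{sec:model} gives the model and Section~\ref{sec:problem} states the problem. Section~\ref{sec:solution} computes the defect, and Section~\ref{sec:stab} bounds the internal dynamics. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:conc}.

\section{Modeling}\label{sec:model}
We follow~\cite{SLK,AA2}. The vehicle has mass $m_q$, inertia $J=\diag(J_1,J_2,J_3)$, attitude $R=[b_1\;b_2\;b_3]\in SO(3)$, and body rate $\Omega$. We abbreviate $b=b_3$. The payload is at $p$, the cable has length $L$ and direction $q\in\mathbb S^2$, and the total mass is $M$. With $\ip{\omega}{q}=0$ and $k_\Omega=\diag(k_1,k_2,k_3)$,
\begin{equation}\label{eq:model}
\begin{gathered}
\ddot p=\grav e_3-\tfrac1M\big(m_qL\|\omega\|^2+u_t\ip bq\big)q,\qquad
\dot q=\omega\times q,\qquad \dot\omega=\tfrac{u_t}{m_qL}\,q\times b,\\
\dot R=R\hat\Omega,\qquad \dot\Omega=J^{-1}(\tau-\Omega\times J\Omega)-k_\Omega\Omega .
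\end{gathered}
\end{equation}
The overall center of mass $p_G=p-(m_qL/M)q$ obeys $M\ddot p_G=M\grav e_3-u_tb$. This equation and the second line of~\eqref{eq:model} form the \emph{unloaded quadrotor}.

Label the rotors so that rotor 2 has failed. With arm length $\ell$ and drag-to-thrust ratio $c_d$, the remaining thrusts give
\[
u_t=f_1+f_3+f_4,\qquad \tau=\big(\ell f_4,\ \ell(f_3-f_1),\ c_d(f_1+f_3-f_4)\big).
\]
Equivalently, $\tau_1+c_2\tau_3=c_1u_t$, where $c_1=\ell/2$ and $c_2=\ell/(2c_d)$. The inputs are the thrusts of the working rotors.

Throughout, $m_q,M,L,\ell,c_d,J_i,k_i$ are positive and $J_2<J_1+J_3$. The last inequality holds for every actual quadrotor, since $J_1+J_3-J_2$ is twice the second moment of mass along the arm direction $b_2$. Define
\begin{equation}\label{eq:const}
\varepsilon=\frac{J_1}{c_2J_3},\quad \mu=\frac{J_3-J_2}{c_2J_3},\quad \mu_1=\frac{J_2-J_1}{J_3},\quad
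\Delta=\mu_1-\varepsilon\mu,\quad \kappa=\varepsilon+\mu>0,\quad k_0=\varepsilon(k_1-k_3).
\end{equation}
We pass to a freely falling frame and rescale:
\[
r=\tfrac{c_dM}{J_3}\big(\tfrac12\grav t^2e_3-p_G\big),\quad
\bar r=\tfrac{c_dM}{J_3}\big(\tfrac12\grav t^2e_3-p\big),\quad
v=\dot r,\quad u=\tfrac{c_d}{J_3}u_t,\quad \xi=\varepsilon\Omega_1+\Omega_3 .
\]
Up to a factor, $\xi$ is the internal momentum used in~\cite{AA2}. With $l=c_dm_qL/J_3$, the three-rotor SPS is equivalent to
\begin{subequations}\label{eq:red}
\begin{gather}
\ddot r=ub,\label{eq:T}\\
\dot\xi+(k_3+\mu\Omega_2)\xi+(k_0+\Delta\Omega_2)\Omega_1=u,\label{eq:R}\\
q\times\ddot{\bar r}=0,\qquad \bar r=r-lq,\label{eq:P}
\end{gather}
\end{subequations}
where $\hat\Omega=R^\top\dot R$. Equation~\eqref{eq:R} is the constraint $\tau_1+c_2\tau_3=c_1u_t$. The unloaded quadrotor is~\eqref{eq:T}--\eqref{eq:R}. These equations still hold if further rotors fail.

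The attitude kinematics give
\begin{equation}\label{eq:kin}
\dot b=\Omega_2b_1-\Omega_1b_2,\qquad
\ip{\ddot b}{b_1}=\dot\Omega_2+\Omega_1\Omega_3,\qquad
\ip{\ddot b}{b_2}=\Omega_2\Omega_3-\dot\Omega_1 .
\end{equation}
Using the last identity to eliminate $\Omega_2\Omega_3$, we can also write~\eqref{eq:R} as
\begin{equation}\label{eq:zeta}
\dot\zeta+k_3\Omega_3+\varepsilon k_1\Omega_1+\mu\ip{\ddot b}{b_2}+\mu_1\Omega_1\Omega_2=u,\qquad \zeta:=\kappa\Omega_1+\Omega_3 .
\end{equation}

\section{Problem Formulation}\label{sec:problem}
Smooth means $C^\infty$.

\begin{definition}\label{def:par}
A \emph{parametrization with $\delta$ internal states} is a pair of smooth maps $F,\Phi$ on an open set $U$ of points $(t,\eta,y,\dot y,\dots,y^{(N)})$, where $\eta\in\R^\delta$, $y\in\R^m$, and $m,N$ are arbitrary, such that:
\begin{enumerate}
\item[(i)] for every smooth $y(t)$ and every solution of $\dot\eta=F(t,\eta,y,\dots,y^{(N)})$ that stay in $U$, the state and input given by $\Phi(t,\eta,y,\dots,y^{(N)})$ solve the model;
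\item[(ii)] $\Phi(U)$ has nonempty interior in the space of states and inputs.
\end{enumerate}
The \emph{defect} of the model is the least such $\delta$.
\end{definition}

This is a smooth, local version of the notion in~\cite{FLMR}. For $\delta=0$ it is a Monge parametrization, which every flat system has~\cite{AP}. We do not require $y$ or $\eta$ to be recoverable from the motion, and we allow dependence on time. Both choices make a lower bound on $\delta$ stronger.

Suppose that a smooth static, quasi-static, or dynamic feedback turns the model, in some local coordinates, into chains of integrators together with $\delta$ further states. Suppose also that its state--input pairs cover an open set. Taking $y$ to be the outputs of the chains gives a parametrization with $\delta$ internal states. The defect is therefore a lower bound for all such designs.

\begin{problem}\label{prob}
Determine the defect of the SPS, and of the unloaded quadrotor, under single-rotor failure.
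\end{problem}

\section{Computation of the Defect}\label{sec:solution}
The upper bound is the construction underlying~\cite{SLK,AA2}.

\begin{lemma}\label{lem:upper}
With one failed rotor, both models have a parametrization with two internal states.
\end{lemma}
\begin{proof}
For the SPS, set $\bar r=y$, $q=\ddot y/\|\ddot y\|$, and $r=y+lq$. Without payload, set $r=y$. Let $u=\|\ddot r\|$, $b=\ddot r/u$, and $R=E(b)R_z(\psi)$, where $E(b)\in SO(3)$ is smooth near $b=e_3$ and has third column $b$. Then $\Omega_1$, $\Omega_2$, and $\Omega_3-\dot\psi$ are functions of $\psi$ and of derivatives of $y$. The definition of $\xi$ and equation~\eqref{eq:R} give differential equations for $\eta=(\psi,\xi)$. Every smooth motion with positive thrust, positive cable tension, and $b$ near $e_3$ arises in this way.
\end{proof}

\subsection{Regular families}
For the lower bound, let $\delta\le1$. If $\delta=0$, we put $F=0$ and let nothing depend on $\eta$. We treat $t$, $\eta$, and the derivatives of $y$ as independent coordinates. A dot denotes the total derivative, with $\dot\eta=F$, and a coordinate used as a subscript denotes a partial derivative. We shrink the domain to smaller coordinate boxes whenever convenient.

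A \emph{loaded family} is a pair $(F,G)$, with $G=(r,R,q)$, that satisfies~\eqref{eq:red} identically. An \emph{unloaded family} has $G=(r,R)$ and satisfies~\eqref{eq:T}--\eqref{eq:R}. A family is \emph{regular} if $R$ is a submersion into $SO(3)$ and, at every point,
\begin{equation}\label{eq:reg}
u\ne0,\quad \xi\ne0,\quad \Omega_1\ne0,\quad \det(b,\dot b,\ddot b)\neq0,\quad \det(b_2,\dot b_2,\ddot b_2)\ne0 .
\end{equation}
For a loaded family we also require $0<|\ip bq|<1$. Forgetting $q$ turns a regular loaded family into a regular unloaded one.

Single out one component of $y$ and write $y_j$ for its $j$th derivative. For $j<0$, let $y_j$ be a dummy coordinate with $\dot y_j=y_{j+1}$. Suppose that $F$ and $G$ are independent of $y_j$ for $j>n$, and put $\sigma=y_n$. The family is of
\begin{itemize}
\item \emph{type I} if $G_\sigma\neq0$ everywhere, and either $F_{\sigma\sigma}\equiv0$ ($F$ is \emph{affine}) or $F_{\sigma\sigma}\ne0$ everywhere ($F$ is \emph{nonaffine});
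\item \emph{type II} if $G_\sigma\equiv0$ and $F$ is nonaffine.
\end{itemize}

\begin{lemma}\label{lem:normal}
If rotor 2 has failed and at least one rotor works, a parametrization with $\delta\le1$ yields a regular family with the same $\delta$. If a regular family exists, then one of type I or II exists, with the same $\delta$ and the same loading.
\end{lemma}
\begin{proof}
By Sard's theorem, $\Phi$ is a submersion on some open set. It suffices to show that~\eqref{eq:reg} holds on a dense open set of states and inputs. We have
\begin{align*}
\det(b,\dot b,\ddot b)&=\Omega_1\dot\Omega_2-\Omega_2\dot\Omega_1+\Omega_3(\Omega_1^2+\Omega_2^2),\\
\det(b_2,\dot b_2,\ddot b_2)&=\Omega_3\dot\Omega_1-\Omega_1\dot\Omega_3+\Omega_2(\Omega_1^2+\Omega_3^2).
\end{align*}
By~\eqref{eq:model}, these are polynomials in $\Omega$ and the thrusts. In the first, $\Omega_2^2\Omega_3$ has coefficient $(J_1+J_3-J_2)/J_1>0$. In the second, $\Omega_2\Omega_3^2$ and $\Omega_1^2\Omega_2$ have coefficients $(J_1+J_2-J_3)/J_1$ and $(J_2+J_3-J_1)/J_3$, which cannot both vanish. This proves the first claim.

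Let $n_F,n_G\in\{-\infty,0,1,\dots\}$ be the highest indices $j$ for which $F$ and $G$ depend on $y_j$. Among regular families of the given kind, minimize $m$ first and then $n_F$. Since $R$ is a submersion, $m\ge1$. By minimality of $m$, the two indices are not both $-\infty$. If $n_G\ge n_F$, shrinking gives type I.

Otherwise let $n=n_F>n_G$. If $n=0$, a nonlinear change of $y_0$ makes $F$ nonaffine on an open set. Suppose that $n\ge1$ and $F=F_0+F_1y_n$, with $F_0,F_1$ independent of $y_n$. Replace $\eta$ by a first integral $\tilde\eta$ of $\partial_{y_{n-1}}+F_1\partial_\eta$ with $\tilde\eta_\eta\ne0$. This lowers $n_F$, which is impossible. Hence $F$ is nonaffine on an open set, and we have type II.
\end{proof}

We need two tools. The first is an expansion of the equations of motion. Eliminating $u$ from~\eqref{eq:T}--\eqref{eq:R} gives
\[
\cE:=\ddot r-\big[\dot\xi+(k_3+\mu\Omega_2)\xi+(k_0+\Delta\Omega_2)\Omega_1\big]b=0 .
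\]
On $\R^3\times SO(3)$, define one-forms by
\[
\hat\varpi=R^\top\dd R,\qquad \lambda=\varepsilon\varpi_1+\varpi_3,\qquad \Theta=\dd r-\lambda b .
\]
If $g=(r,R)$ is a function of variables $z^i$, then $\cE$ equals $\sum_i\Theta(g_{z^i})\ddot z^i$ plus a polynomial of degree at most two in the $\dot z^i$. If $\Theta(g_z)\equiv0$ for one of the variables $z$, then $r_z=\lambda b$, and the coefficient of $\dot z^2$ is
\begin{equation}\label{eq:Q}
Q(g_z)=\lambda b_z-\varpi_2(\mu\lambda+\Delta\varpi_1)\,b .
\end{equation}
Here $\varpi$ and $\lambda$ are evaluated on $g_z$, and $b_z=\varpi_2b_1-\varpi_1b_2$.

The second tool separates periodic functions from non-oscillating ones. A \emph{Hardy field} is a field of germs of real functions at infinity that is closed under differentiation. Its nonzero elements have no zeros near infinity. There is a Hardy field containing $\R$ that is closed under exponentials and antiderivatives~\cite{Rosenlicht}; fix one. Call a set of functions on an interval \emph{tame} if they extend meromorphically along a common half-line, with germs in this field. A leftward half-line is allowed, after reflecting the variable. Rational functions, real exponentials, and real powers $|s-s_0|^a$ are tame, together with their derivatives and antiderivatives.

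\begin{lemma}\label{lem:tame}
Let $h_1,\dots,h_k$ be tame, and let $T_1,\dots,T_k$ be linearly independent, $2\pi$-periodic, real meromorphic functions. If $\sum_jh_jT_j=0$ on an interval, then every $h_j$ is zero.
\end{lemma}
\begin{proof}
The identity continues along the half-line. If $s_*$ is not a pole of any $T_j$, the tame function $\sum_jT_j(s_*)h_j$ vanishes at all distant points of $s_*+2\pi\mathbb Z$ on that half-line. It is therefore zero. The vectors $(T_j(s_*))_j$ span $\R^k$.
\end{proof}

\subsection{Type I: tilts and screws}
For type I, put $x=y_{n-1}$. Let $w$ collect $t$, the $y_j$ with $j\le n-2$, and the other components of $y$ with all their derivatives. A function of $(\eta,x,w)$ is called \emph{lower}. For lower $h$,
\[
\dot h=h_\eta F+h_x\sigma+(\text{lower}).
\]
When $(\eta,x,w)$ is frozen, lower functions become constants, and their total derivatives belong to
\[
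\cV=\spn\{1,\sigma,F\}.
\]
This space has dimension two if $F$ is affine and three otherwise. We also use the following fact:
\begin{equation}\label{eq:w}
h=h(w)\ \Longrightarrow\ \dot h\text{ depends only on }(x,w),\quad \ddot h=h_{y_{n-2}}\,\sigma+(\text{a function of }x,w).
\end{equation}

\begin{lemma}\label{lem:top}
After shrinking, a regular family of type I is one of the following:
\begin{enumerate}
\item[(A)] a tilt at fixed velocity: $r_\sigma=0$, $b_\sigma\ne0$, and $v_\sigma=0$;
\item[(B)] a tilt at varying velocity: $r_\sigma=0$, $b_\sigma\neq0$, $0\ne v_\sigma\parallel b$, $F$ is nonaffine, and $r_\eta,r_x$ are independent;
\item[(C)] a screw: $b_\sigma=0$, $r_\sigma=\lambda b$, and $\varpi(g_\sigma)=\lambda e_3$, with $\lambda\neq0$.
\end{enumerate}
A loaded family falls under (A).
\end{lemma}
\begin{proof}
The coefficients of $\ddot\sigma$ and $\dot\sigma^2$ in $\cE$ give $\Theta(g_\sigma)=0$ and $Q(g_\sigma)=0$. That is,
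\begin{equation}\label{eq:top}
r_\sigma=\lambda b,\qquad \lambda b_\sigma=0,\qquad \varpi_2(\mu\lambda+\Delta\varpi_1)=0 .
\end{equation}
For a loaded family, the same coefficients in~\eqref{eq:P} give $\bar r_\sigma=\bar\lambda q$ and $\bar\lambda q_\sigma=0$. From $\lambda b=\bar\lambda q+lq_\sigma$ we obtain $\bar\lambda=\lambda\ip bq$ and $lq_\sigma=\lambda(b-\ip bq q)$. Regularity forces $\lambda=0$ and $q_\sigma=0$. Thus $g_\sigma\ne0$ for either kind of family.

Where $\lambda\ne0$, we have (C). If $\lambda\equiv0$, then $\varpi\ne0$ and $\varpi_3=-\varepsilon\varpi_1$, so $b_\sigma\ne0$. The coefficient of $\dot\sigma$ in~\eqref{eq:T} shows that $v_\sigma=r_\eta F_\sigma+r_x$ is parallel to $b$. Either it vanishes identically, which is (A), or its direction varies with $\sigma$ on an open set, which gives (B).

Suppose a loaded family satisfied (B). By~\eqref{eq:P}, the vector $\partial_\sigma\dot{\bar r}=\bar r_\eta F_\sigma+\bar r_x$ is parallel to the lower vector $q$. It is nonzero, because its $q$-component is $\ip{v_\sigma}{q}\neq0$. As $F$ is nonaffine, on each surface $w=\text{const}$ we have $\dd\bar r=\varsigma q$ for a nonzero one-form $\varsigma$. The part of $\dd^2\bar r=0$ orthogonal to $q$ reads $\varsigma\wedge\dd q=0$. Hence $\dd r=\dd\bar r+l\,\dd q$ has rank at most one, contrary to (B).
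\end{proof}

In cases (A) and (B), we will find a lower unit vector $\nu$ orthogonal to $b$. We record the consequences once. Choose a lower frame $E=[E_1\;E_2\;E_3]\in SO(3)$ with $E_2=\nu$, and write
\[
R=ER_y(\theta)R_z(\chi),\qquad b=\sin\theta\,E_1+\cos\theta\,E_3 .
\]
Use $\theta$ as a coordinate in place of $\sigma$, and let a prime denote $\partial_\theta$. The frame $ER_y(\theta)=[b'\;\nu\;b]$ has body rate $(\alpha,\dot\theta+\beta,\gamma)$, where
\[
\alpha=\ip{\dot\nu}{b},\qquad \beta\in\cV,\qquad \gamma=-\ip{\dot\nu}{b'} .
\]
Therefore
\begin{equation}\label{eq:Om}
\Omega=\big(\alpha\cos\chi+(\dot\theta+\beta)\sin\chi,\ \ -\alpha\sin\chi+(\dot\theta+\beta)\cos\chi,\ \ \gamma+\dot\chi\big).
\end{equation}
Since $\varpi(g_\theta)=(\sin\chi,\cos\chi,\chi')$ and $\lambda=0$, equation~\eqref{eq:top} gives $\chi'=-\varepsilon\sin\chi$ and $\Delta\sin\chi\cos\chi=0$. After shrinking, and reversing $E_1$ and $E_2$ if necessary,
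\begin{equation}\label{eq:dich}
\text{either}\quad\chi\equiv0,\qquad\text{or}\quad \sin\chi>0\ \text{ and }\ \Delta=0 .
\end{equation}

Suppose $\chi\equiv0$. Then $\nu=b_2$, $\Omega_1=\alpha$, and $\xi=\varepsilon\alpha+\gamma$. Write $v'=\rho b$. The coefficient of $\dot\theta$ in~\eqref{eq:R} is
\begin{equation}\label{eq:L}
\cL[\dot\nu]:=(\varepsilon\alpha+\gamma)'+\mu(\varepsilon\alpha+\gamma)+\Delta\alpha=\rho .
\end{equation}
We regard $\cL$ as a linear operator on curves $V(\theta)$ in $\nu^\perp$, by replacing $\dot\nu$ with $V$ in $\alpha$ and $\gamma$. For constant $V$,
\[
\cL[V]=\frac{J_2+J_3-J_1}{J_3}\ip Vb+\frac{J_1+J_2-J_3}{c_2J_3}\ip V{b'} .
\]
The two coefficients cannot both vanish. Hence
\begin{equation}\label{eq:inj}
\cL\text{ maps constant vectors injectively into }\spn\{\cos\theta,\sin\theta\}.
\end{equation}

\begin{lemma}\label{lem:A}
No regular family satisfies (A).
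\end{lemma}
\begin{proof}
If $F$ is affine, then $\ddot r=\dot v$ is affine in $\sigma$, because $v$ is lower. If $F$ is nonaffine, then $v_\sigma=0$ forces $r=r(w)$, and~\eqref{eq:w} applies. In both cases $ub=P_1\sigma+P_0$ with $P_0,P_1$ lower. These vectors are independent, since $u\ne0$ and $b_\sigma\ne0$. Orthonormalizing them gives a frame $E$ with $E_1\parallel P_1$ and $\nu=E_2\perp b$. Then $\tan\theta$ is affine in $\sigma$, and
\[
u=u_0\sec\theta,\qquad u_0\ne0\text{ lower}.
\]
If $F$ is nonaffine, $E$ depends only on $(x,w)$ and $E_1$ only on $w$. So in both cases $\dot\nu$ is affine in $\tan\theta$, say with slope $\alpha_1E_1+\gamma_1E_3$. The identities $\tan\theta\,E_1=\sec\theta\,b-E_3$ and $\tan\theta\,E_3=E_1-\sec\theta\,b'$ yield a lower vector $V\perp\nu$ such that
\begin{equation}\label{eq:sec}
\alpha=\ip Vb+\alpha_1\sec\theta,\qquad \gamma=-\ip V{b'}+\gamma_1\sec\theta .
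\end{equation}
Consequently,
\begin{equation}\label{eq:Lsec}
\cL[\dot\nu]=\cL[V]+(\varepsilon\alpha_1+\gamma_1)(\tan\theta+\mu)\sec\theta+\Delta\alpha_1\sec\theta .
\end{equation}

\emph{Case 1: $\chi\equiv0$.} Here $\rho=0$. Equations~\eqref{eq:L}, \eqref{eq:inj}, and~\eqref{eq:Lsec} give $V=0$ and $\varepsilon\alpha_1+\gamma_1=0$. Thus $\xi=0$, contrary to~\eqref{eq:reg}.

\emph{Case 2: $\sin\chi>0$ and $\Delta=0$.} Solving $\chi'=-\varepsilon\sin\chi$ gives
\[
\sin\chi=\operatorname{sech}\varepsilon s,\qquad \cos\chi=\tanh\varepsilon s,\qquad s=\theta+\theta_0,
\]
with $\theta_0$ lower. Put $B=\beta-\dot\theta_0\in\cV$. Then $\dot\theta+\beta=\dot s+B$, and~\eqref{eq:Om} gives
\begin{equation}\label{eq:xiB}
\xi=\varepsilon\alpha\cos\chi+\gamma+\varepsilon B\sin\chi .
\end{equation}
The coefficient of $\dot s$ in~\eqref{eq:R} is
\begin{equation}\label{eq:ode}
\xi'+\mu\xi\cos\chi+k_0\sin\chi=0 .
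\end{equation}
So $\xi=\xi_0H(s)+K(s)$, where $\xi_0$ is lower, $H=(\sin\chi)^{\mu/\varepsilon}$, and $K$ is a fixed solution of~\eqref{eq:ode}. The functions $\sin\chi,\cos\chi,H,K$ are tame. We apply Lemma~\ref{lem:tame} with the periodic functions $1,\tan\theta,\sec\theta,\cos\theta,\sin\theta$.

Suppose first that $B$ is affine in $\tan\theta$ on an open set. By~\eqref{eq:sec}, the coefficients of $\cos\theta$, $\sin\theta$, and $\sec\theta$ in~\eqref{eq:xiB} have the form $\varepsilon a\cos\chi+c$, where $a$ and $c$ are the corresponding coefficients of $\alpha$ and $\gamma$. They must vanish, so $\alpha=\gamma=0$ and $\dot\nu=0$. Then $\nu$ is orthogonal to $b,\dot b,\ddot b$, contrary to~\eqref{eq:reg}.

Otherwise, after shrinking, $F$ is nonaffine and $\cV=\spn\{1,\tan\theta,B\}$. Since $E_1=E_1(w)$, the function $\ip{\dot\nu}{E_1}=-\ip{\nu}{\dot E_1}$ is lower, so $\alpha_1=0$. The part of~\eqref{eq:R} free of $\dot s$ is
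\[
H\dot\xi_0-\xi'B+k_3\xi+\alpha(k_0\cos\chi-\mu\xi\sin\chi)=u_0\sec\theta .
\]
Write $\dot\xi_0=a_0+a_1\tan\theta+a_2B$, set $\Lambda=(a_2H-\xi')/(\varepsilon\sin\chi)$, and eliminate $B$ by~\eqref{eq:xiB}. The coefficients of $\sec\theta$ and of $1$ give
\begin{equation}\label{eq:Lam}
-\gamma_1\Lambda=u_0,\qquad (\Lambda+k_3)\xi+a_0H=0 .
\end{equation}
Thus $\Lambda$ is nonzero and independent of $s$. Insert $\xi'=a_2H-\varepsilon\Lambda\sin\chi$ into the derivative of~\eqref{eq:ode}. Since $H'=-\mu H\cos\chi$, we get
\[
\mu\xi=C\cot\chi,\qquad C=k_0+(\mu-\varepsilon)\Lambda .
\]
If $\mu\ne0$, then~\eqref{eq:ode} becomes $(C/\mu)(\kappa-\mu\sin^2\chi)+k_0\sin^2\chi=0$. As $\kappa>0$, this gives $C=0$ and $\xi=0$, contrary to~\eqref{eq:reg}. If $\mu=0$, then $H=1$ and $k_0=\varepsilon\Lambda\ne0$, so $\xi$ is nonconstant by~\eqref{eq:ode}. But $\Lambda+k_3=k_1>0$, so $\xi$ is constant by~\eqref{eq:Lam}. This is again a contradiction.
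\end{proof}

The next two lemmas concern unloaded families.

\begin{lemma}\label{lem:B}
If $\Delta\ne0$, no regular family satisfies (B).
\end{lemma}
\begin{proof}
For fixed $w$, the map $(\eta,x)\mapsto r$ is a surface. Let $\nu$ be its unit normal. Its shape operator $S$, defined by $\dd\nu=S\,\dd r$, is symmetric. Since $b\parallel v_\sigma$ is tangent to the surface, \eqref{eq:dich} applies. It gives $\chi\equiv0$ and $\nu=b_2$.

Let $\tilde v$ be the tangential part of $v$. Then $\ip\nu v$ and $\dot\nu-S\tilde v$ are lower. Freeze $(\eta,x,w)$. As $r_\eta,r_x$ are independent, every element of $\cV$ is an affine function of $\tilde v$. From $\ip{\nu}{\dot v}=0$ we get $\ip{\dot\nu}{\tilde v}=\frac{\dd}{\dd t}\ip\nu v\in\cV$. Hence $\ip{S\tilde v}{\tilde v}$ is an affine function of $\tilde v$ along the curve $\tilde v(\theta)$. This curve contains no segment, because $\tilde v'=\rho b$ with $\rho\ne0$. If $S\neq0$, it is therefore an arc of a nondegenerate conic. Put $T=\tan\theta$.

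\emph{Case 1: $S$ is invertible.} The conic is $\ip{S(\tilde v-v_0)}{\tilde v-v_0}=C\ne0$. Differentiation gives $S(\tilde v-v_0)=hb'$ for a scalar function $h$, and then
\[
h^2=\frac{C(1+T^2)}{D(T)},\qquad D(T)=\ip{S^{-1}(E_1-TE_3)}{E_1-TE_3}.
\]
Thus $h'/h$ is rational in $T$. So is $\rho/h$, since $\rho=\ip{b}{(hS^{-1}b')'}$. We have $\dot\nu=hb'+V$ with $V$ constant, and~\eqref{eq:L} gives
\[
\cL[V]=\rho+h'+\mu h\in h\,\R(T).
\]
If $V\ne0$, then by~\eqref{eq:inj} the left side is $\cos\theta$ times a nonzero affine function of $T$. Squaring shows that $D/C$ is a square in $\R(T)$. But $D$ has a simple complex root, because $\det S^{-1}\ne0$. Hence $V=0$ and $\Omega_1=\ip{\dot\nu}{b}=0$, contrary to~\eqref{eq:reg}.

\emph{Case 2: $S$ has rank one.} Choose $E$ so that $E_1$ spans $\ker S$ at the frozen point. The conic is a parabola, on which $v_1=\ip v{E_1}$ is a quadratic polynomial in $v_3=\ip v{E_3}$. Since $\dd v_1/\dd v_3=T$, the function $v_3$ is affine and nonconstant in $T$. Therefore $\rho=v_3'\sec\theta$ is a nonzero multiple of $\sec^3\theta$. Also $\dot\nu$ is affine in $T$, so $\cL[\dot\nu]$ has the form~\eqref{eq:Lsec}, whose poles are at most double. This contradicts~\eqref{eq:L}.

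\emph{Case 3: $S\equiv0$.} The surfaces are planar, so $\nu=\nu(w)$ and $\ip\nu r=h(w)$. Since $\ip{\nu}{\ddot r}=0$,
\begin{equation}\label{eq:plane}
\ip{\ddot\nu}{r}+2\ip{\dot\nu}{v}=\ddot h .
\end{equation}
By~\eqref{eq:w}, every term here is affine in $\sigma$, except possibly $2\ip{\dot\nu}{r_\eta}F$. Hence $\ip{\dot\nu}{r_\eta}=0$, and $h_1=\ip{\dot\nu}{r}$ depends only on $(x,w)$. Now~\eqref{eq:plane} gives $\ip{\ddot\nu}{r}=2\dot h_1-\ddot h$, which is independent of $\eta$. So $r_\eta\ne0$ is orthogonal to $b_2,\dot b_2,\ddot b_2$, contrary to~\eqref{eq:reg}.
\end{proof}

\begin{lemma}\label{lem:C}
If a regular family satisfies (C), then $F$ is nonaffine and $J_1=J_2=J_3$.
\end{lemma}
\begin{proof}
Choose a lower frame $E$ with $E_3=b$, and write $R=ER_z(\psi)$. Then $\psi_\sigma=\lambda$, so $r=A+\psi b$ with $A$ lower. Use $\psi$ in place of $\sigma$. A prime now denotes $\partial_\psi$, and $\cV'=\{h':h\in\cV\}$. Let $(\alpha,\beta,\gamma)\in\cV^3$ be the body rate of $E$, and put $W=\dot b=\beta E_1-\alpha E_2\ne0$. Then
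\[
\Omega=(\alpha\cos\psi+\beta\sin\psi,\ -\alpha\sin\psi+\beta\cos\psi,\ \gamma+\dot\psi).
\]
The coefficient of $\dot\psi$ in $\ddot r$ is $(\dot A)'+\psi W'+2W$. Its part orthogonal to $b$ vanishes by~\eqref{eq:T}, and its $b$-component lies in $\cV'$. Comparing coefficients of $\dot\psi$ in~\eqref{eq:R} as well, we obtain
\begin{gather}
\text{the components of }\psi W'+2W\text{ lie in }\cV',\label{eq:C1}\\
(\varepsilon\alpha'+\kappa\beta)\cos\psi+(\varepsilon\beta'-\kappa\alpha)\sin\psi\in\cV'+\R .\label{eq:C2}
\end{gather}

\emph{Step 1: $\cV$ is not tame, at any frozen point and on any subinterval.} Otherwise Lemma~\ref{lem:tame} and~\eqref{eq:C2} give $\varepsilon\alpha'=-\kappa\beta$ and $\varepsilon\beta'=\kappa\alpha$. Nonzero solutions of this system oscillate, so $W=0$, a contradiction.

\emph{Step 2: the direction of $W$ is lower.} If not, then at some frozen point the affine span of the curve $W(\psi)$ is either the plane $b^\perp$ or a line missing the origin.

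In the first case, $1$ and the components of $W$ span $\cV$. By~\eqref{eq:C1}, $\psi W'+2W=ZW'$ for a constant matrix $Z$. Hence $W=(\psi I-Z)^{-2}W_0$ is rational.

In the second case, $W=W_0+h(\psi)W_1$, with $W_0,W_1$ independent and $h\in\cV$ nonconstant. By~\eqref{eq:C1}, both $1$ and $\psi h'+2h$ lie in $\cV'$. If $h$ is affine, then $\cV=\spn\{1,\psi,\psi^2\}$. If not, then $\cV=\spn\{1,\psi,h\}$, and $(\psi-\psi_0)h'+2h$ is constant for some $\psi_0$, so $h$ is rational.

In each case $\cV$ consists of rational functions, contrary to Step 1.

\emph{Step 3: $W$ is lower.} By Step 2, we may choose $E$ with $\beta=0$ and $\alpha>0$. Then $\det(b,\dot b,\ddot b)=\alpha^2\gamma$, so $\gamma\ne0$. Let $A_i$ and $v_i$ be the components of $A$ and $v$ in this frame. Then
\[
v_1=\dot A_1-\gamma A_2,\qquad v_2=\dot A_2+\gamma A_1-\alpha(A_3+\psi),\qquad v_3=\dot A_3+\dot\psi+\alpha A_2,
\]
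and~\eqref{eq:T} reads
\begin{equation}\label{eq:frenet}
\dot v_1=\gamma v_2,\qquad \dot v_2+\gamma v_1=\alpha v_3,\qquad \dot v_3+\alpha v_2=u .
\end{equation}
The coefficients of $\dot\psi$ give $v_1'=0$ and $v_2'=\alpha$. With $h=v_2+\psi\alpha$, it follows that
\begin{equation}\label{eq:members}
\alpha,\ \gamma,\ h,\ \gamma v_2\in\cV .
\end{equation}
Suppose $F$ is affine. If $\alpha$ is constant, then $h'=2\alpha$ and $\cV=\spn\{1,\psi\}$. If not, then $\cV=\spn\{1,\alpha\}$ and $h'=\psi_0\alpha'$ for some $\psi_0$, so $\alpha$ is a multiple of $(\psi-\psi_0)^{-2}$. Both cases contradict Step 1. Hence $F$ is nonaffine.

On a surface $w=\text{const}$, identify $\cV/\R$ with the cotangent plane by $[aF+c\sigma]=a\,\dd\eta+c\,\dd x$. The total derivative of a lower function then corresponds to its differential. In particular,
\[
\dd E_1=[\gamma]E_2,\qquad \dd E_2=-[\gamma]E_1+[\alpha]E_3,\qquad \dd A_1=A_2[\gamma],
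\]
where the last equation expresses $v_1'=0$. From $\dd^2E_1=0$ we get $\dd[\gamma]=0$ and $[\gamma]\wedge[\alpha]=0$. From $\dd^2A_1=0$ we then get $[\gamma]\wedge\dd A_2=0$. Since $[h]=\dd A_2+A_1[\gamma]-A_3[\alpha]$,
\begin{equation}\label{eq:wedge}
[\gamma]\wedge[\alpha]=[\gamma]\wedge[h]=0 .
\end{equation}

Suppose that $\alpha$ is nonconstant at some frozen point. If $[h]=\psi_0[\alpha]$, then $((\psi-\psi_0)v_2)'$ is constant. So $v_2=a+C/(\psi-\psi_0)$ and $\alpha=-C/(\psi-\psi_0)^2$, with $C\ne0$. By~\eqref{eq:wedge}, $\gamma$ is a nonzero element of $\spn\{1,\alpha\}$, so it is even in $\psi-\psi_0$. The product $\gamma v_2$ is then not even. Thus $\cV=\spn\{1,\alpha,\gamma v_2\}$ is tame.

If instead $[h]$ and $[\alpha]$ are independent, then $\gamma$ is a nonzero constant by~\eqref{eq:wedge}. By~\eqref{eq:members}, $v_2=a_0+a_1\alpha+a_2h$. Differentiating gives
\[
(a_1+a_2\psi)\alpha'=(1-2a_2)\alpha,\qquad (a_1,a_2)\ne(0,0).
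\]
So $\alpha$ is a multiple of a real exponential or of a real power of some $|\psi-\psi_0|$. Again $\cV=\spn\{1,\alpha,h\}$ is tame. Both cases contradict Step 1, so $\alpha$ is lower.

\emph{Step 4: the inertia is spherical.} Now $v_2-\alpha\psi$ is lower, and $h\in\cV$ gives $\psi\in\cV$. By~\eqref{eq:C2}, $\sin\psi\in\cV'$. Therefore
\[
\cV=\spn\{1,\psi,\cos\psi\}.
\]
An element of this space whose product with $\psi$ stays in the space is constant. This applies to $\gamma$ by~\eqref{eq:members}, and to $\dot\alpha$ by the second equation of~\eqref{eq:frenet}. So both are lower. Since $\ip{\ddot b}{b_2}=-\alpha\gamma\sin\psi-\dot\alpha\cos\psi$, equations~\eqref{eq:zeta} and~\eqref{eq:frenet} give
\[
\frac{\dd}{\dd t}(\zeta+k_3\psi-v_3)=\mu\alpha\gamma\sin\psi+\mu_1\alpha^2\sin\psi\cos\psi+(\mu\dot\alpha-\varepsilon k_1\alpha)\cos\psi-k_3\gamma+\alpha v_2 .
\]
The function $\zeta+k_3\psi-v_3$ depends only on $(\psi,\eta,x,w)$, and the right side is free of $\dot\psi$. Hence this function is lower, and the right side lies in $\cV$. This forces $\mu=\mu_1=0$, that is, $J_1=J_2=J_3$.
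\end{proof}

\subsection{Type II: removing the internal state}

\begin{lemma}\label{lem:II}
If a regular family of type II exists, then a regular unloaded family with $\delta=0$ exists.
\end{lemma}
\begin{proof}
Forget $q$ if it is present. If $g_\eta\equiv0$, discard $\eta$ and we are done. Otherwise shrink so that $g_\eta\ne0$.

\emph{Step 1: we may assume that $g$ is independent of $y_{n-1}$.} The coefficient of $\dot\sigma$ in $\cE$ is $\Theta(g_\eta)F_\sigma+\Theta(g_{y_{n-1}})$. As $F$ is nonaffine, $\Theta$ vanishes identically on both vectors. Hence $\dd\Theta=-b\,\dd\lambda+\lambda\wedge\dd b$ vanishes on the pair.

Let $a,c\in\R^3$ be the values of $\varpi$ on the two vectors, and let $\mathsf n=(\varepsilon,0,1)$. The parts of $\dd\Theta$ along and orthogonal to $b$ give
\[
\ip{\mathsf n}{a\times c}=0,\qquad \mathsf n\times(a\times c)\parallel e_3 .
\]
The last vector is orthogonal to $\mathsf n$, while $e_3$ is not, so it is zero. Thus $a\times c$ is both parallel and orthogonal to $\mathsf n$, and it vanishes. It follows that $g_{y_{n-1}}=h\,g_\eta$ for a function $h$. Replace $\eta$ by a first integral $\tilde\eta$ of $\partial_{y_{n-1}}-h\partial_\eta$ with $\tilde\eta_\eta\neq0$. Then $g$ is independent of $y_{n-1}$, and the new $F$ is still nonaffine. Shrink so that $F_\sigma\ne0$.

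\emph{Step 2: a polynomial identity.} In this proof, let $x=y_{n-2}$, so that $\sigma=\ddot x$. Let $w$ collect $t$, the $y_j$ with $j\le n-3$, and the other components of $y$ with their derivatives. Then $g=g(\eta,x,w)$. Since $\Theta(g_\eta)=0$, for an arbitrary function $\eta(t)$ we have
\[
\cE=\Theta(g_x)\ddot x+\Pi(\dot\eta,\dot x),
\]
where $\Pi$ is a polynomial of degree at most two with coefficients depending on $(\eta,x,w)$. This expression vanishes when $\dot\eta=F$. As $F_\sigma\neq0$, the pair $(F,\dot x)$ fills an open set for fixed $(\eta,x,w)$.

If $\Theta(g_x)\equiv0$, then $\Pi\equiv0$. In that case $g$ solves the equations for every $\eta(t)$, so $\eta$ can be adjoined to $y$ as a free function. The new family has $\delta=0$, and it is regular near the points of the old one.

\emph{Step 3: the case $\Theta(g_x)\neq0$ is impossible.} Here $\sigma=\Gamma(F,\dot x)$ for a polynomial $\Gamma$ of degree at most two, and $\Theta(g_x)\Gamma+\Pi\equiv0$. The coefficient $\Gamma_2$ of $\dot\eta^2$ in $\Gamma$ is nonzero, because $F$ is nonaffine. Thus $Q(g_\eta)=-\Gamma_2\Theta(g_x)\ne0$, and~\eqref{eq:Q} shows that $b_\eta\ne0$. Write $r_\eta=\lambda b$. The quadratic terms of the identity, taken modulo $b$, give
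\[
\lambda b_\eta+\Gamma_2r_x\parallel b,\qquad r_{\eta\eta},\ r_{\eta x},\ r_{xx}\in\spn\{b,r_x\}.
\]

If $\lambda\equiv0$, then $r_x$ is independent of $\eta$ and parallel to $b$. As $b_\eta\ne0$, it vanishes. So $r=r(w)$, and $ub=\ddot r\neq0$ is independent of $\eta$. This contradicts $b_\eta\ne0$.

Where $\lambda\ne0$, the vector $r_x$ is not parallel to $b$. So $(\eta,x)\mapsto r$ is a surface with zero second fundamental form. It lies in a plane $\ip{\nu(w)}{r}=h(w)$ with unit normal $\nu\perp b$, and~\eqref{eq:plane} holds again. This time $\dot\nu,\ddot\nu,\ddot h$ are independent of $\sigma$ and $\eta$. Differentiating~\eqref{eq:plane} in $\sigma$ gives $\ip{\dot\nu}{b}=0$, and hence also $\ip{\dot\nu}{b_\eta}=0$. Since $b,b_\eta,\nu$ form a basis, $\dot\nu=0$. Then $\det(b,\dot b,\ddot b)=0$, contrary to~\eqref{eq:reg}.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
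Consider the models of Section~\ref{sec:model}, with positive parameters, $J_2<J_1+J_3$, and rotor 2 failed.
\begin{enumerate}
\item[(a)] The SPS has defect exactly two.
\item[(b)] The unloaded quadrotor has defect one or two. Its defect is two if $\Delta\ne0$, that is, if
\[
J_1(J_3-J_2)\ne c_2^2J_3(J_2-J_1).
\]
This holds in particular when $J_1=J_2\ne J_3$.
\item[(c)] The lower bounds in (a) and (b) remain valid if one or two further rotors fail.
\end{enumerate}
In particular, none of these systems is flat, or linearizable by smooth dynamic feedback, on any open set of states and inputs.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:upper} gives the upper bounds. By Lemma~\ref{lem:normal}, the lower bounds, including those in (c), follow once we exclude the corresponding regular families of types I and II.

If $\delta=0$, then $F=0$ is affine and the family is of type I. Case (B) requires a nonaffine $F$, and Lemmas~\ref{lem:A} and~\ref{lem:C} exclude (A) and (C). So no regular family has $\delta=0$. By Lemma~\ref{lem:II}, no regular family is of type II.

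It remains to consider type I with $\delta=1$. A loaded family falls under (A) by Lemma~\ref{lem:top}, and Lemma~\ref{lem:A} excludes it. For an unloaded family with $\Delta\ne0$, Lemmas~\ref{lem:A} and~\ref{lem:B} exclude (A) and (B). Lemma~\ref{lem:C} excludes (C), since spherical inertia gives $\Delta=0$.
\end{proof}

\begin{remark}
The proof places no restriction on the signs or sizes of the rotor thrusts. Reversible propellers therefore do not restore flatness.
\end{remark}

\section{Stability Analysis}\label{sec:stab}
Since the two internal states cannot be removed, they have to be bounded. The angle $\psi$ lives on a circle, so the issue is the spin rate. The estimate of~\cite{AA2} bounds $\Omega$ in terms of $\tau$, but a linearizing feedback makes $\tau$ depend on $\Omega$. Identity~\eqref{eq:zeta} avoids this dependence.

\begin{theorem}\label{thm:bound}
Consider a smooth motion of the faulty SPS on $[0,t_1)$, where $t_1\le\infty$. Suppose that $\ddot p,\dots,p^{(6)}$ are bounded, and that $u_t$ and $\|\grav e_3-\ddot p\|$ have positive lower bounds. Then $\Omega$ and $\tau$ are bounded, for every initial spin rate. More precisely,
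\[
|\zeta(t)|\le e^{-k_3t}|\zeta(0)|+\frac1{k_3}\sup_{[0,t]}\Big(|u|+|\mu|\,\|\ddot b\|+\tfrac12|\mu_1|\,\|\dot b\|^2+|\kappa k_3-\varepsilon k_1|\,\|\dot b\|\Big),
\]
and $u,\dot b,\ddot b$ are bounded in terms of the assumed bounds and the parameters.
\end{theorem}
\begin{proof}
By~\eqref{eq:model}, $q=\pm(\grav e_3-\ddot p)/\|\grav e_3-\ddot p\|$, so $q$ has four bounded derivatives. Hence $u_tb=M(\grav e_3-\ddot p)+m_qL\ddot q$ is bounded, together with two derivatives. The lower bound on $u_t$ then bounds $\dot b$ and $\ddot b$.

By~\eqref{eq:kin}, $\Omega_1^2+\Omega_2^2=\|\dot b\|^2$. Equation~\eqref{eq:zeta} reads
\[
\dot\zeta+k_3\zeta=u-\mu\ip{\ddot b}{b_2}-\mu_1\Omega_1\Omega_2+(\kappa k_3-\varepsilon k_1)\Omega_1 .
\]
Variation of constants gives the estimate, so $\zeta$, $\dot\zeta$, and $\Omega$ are bounded. Then~\eqref{eq:kin} bounds $\dot\Omega_1$ and $\dot\Omega_2$, and $\dot\Omega_3=\dot\zeta-\kappa\dot\Omega_1$ is bounded too. Finally, \eqref{eq:model} bounds $\tau$.
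\end{proof}

The quantity $\|\grav e_3-\ddot p\|$ is the cable tension per unit payload mass. All hypotheses of Theorem~\ref{thm:bound} are determined by the payload motion, which the linearized part of the closed loop in~\cite{AA2} assigns. The theorem does not assert that the individual rotor thrusts are nonnegative.

\section{Examples}\label{sec:ex}
The vehicle simulated in~\cite{AA2} has $J=\diag(0.03,0.03,0.09)$ and $c_2=25$. Thus $\varepsilon=1/75$, $\mu=2/75$, $\mu_1=0$, and $\Delta=-2/5625$. With one failed rotor, its defect is two, both with and without the payload.

The next example shows that the condition in Theorem~\ref{thm:main}(b) cannot simply be dropped. Take an unloaded three-rotor vehicle with $J_1=J_2=J_3$ and $k_1=k_3$. Then~\eqref{eq:R} is $\dot\xi+k_3\xi=u$, and the model becomes
\[
\dot Z=uc,\qquad Z=(v,\ tv-r,\ e^{k_3t}\xi)\in\R^7,\qquad c=(b,\ tb,\ e^{k_3t}).
\]
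Let $b(t)\in\mathbb S^2$ be free. For $b=(\cos t,\sin t,1)/\sqrt2$, the entries of $c$ form a basis of solutions of a seventh-order linear equation with constant coefficients. So $c,\dots,c^{(6)}$ are independent on a nonempty open set of values of $t,b,\dots,b^{(6)}$.

On this set, define $a$ by $\ip{a}{c^{(j)}}=0$ for $j\le5$ and $\ip{a}{c^{(6)}}=1$. Then $\ip{a^{(i)}}{c^{(j)}}$ is $0$ for $i+j<6$ and $(-1)^i$ for $i+j=6$, so $a,\dots,a^{(6)}$ form a basis. Given a free scalar function $z$, define $Z$ by $\ip{a^{(i)}}{Z}=z^{(i)}$ for $i\le6$. Then $\dot Z$ is orthogonal to $a,\dots,a^{(5)}$, so it is a multiple of $c$. Every solution arises in this way, with $z=\ip aZ$.

Only the angle $\psi$ of Lemma~\ref{lem:upper} remains to be integrated, so this vehicle has defect one. By Theorem~\ref{thm:main}(a), attaching a slung payload raises its defect to two.

\section{Conclusions}\label{sec:conc}
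For the standard model, the loss of a rotor destroys the flatness of both the quadrotor and the SPS. With one failed rotor, the SPS has defect exactly two, so no choice of output or compensator linearizes it with fewer internal states than the QSF of~\cite{AA2}. These two states and the torque remain bounded under conditions on the payload motion alone. The unloaded quadrotor also has defect two when $\Delta\ne0$. On the hypersurface $\Delta=0$ its defect is one or two, and we have determined it only for the spherical example of Section~\ref{sec:ex}.

\end{document}
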